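# On the place of generalized semi-infinite optimization among linear bilevel problems: a dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stein and Still observed that generalized semi-infinite problems (GSIP) are bilevel problems with unusually good local behavior. We determine which linear bilevel problems behave well globally. Fix the upper level data, with $n\ge2$ leader variables in a polytope and $p$ constraints defining a full-dimensional set, and fix nonzero objectives for the followers. Let the followers' constraints vary, with private variables allowed and with nonempty bounded feasible sets. A cone condition then decides between two alternatives. If it holds, the problem is convex or reduces to a linear GSIP. For fixed $n$ it then has $O(p^{n+1})$ strict local minimizers, however large the lower level is, and it can be solved in polynomial time. If the condition fails, the problem is NP-hard and can have exponentially many strict local minimizers. Connectivity in sublevel sets is decidable in polynomial time in the first case (for fixed $n$) and PSPACE-hard in the second (for $n\ge4$). We also show, without any constraint qualification, that a GSIP with concave objective and jointly convex lower levels has $O(p^n)$ strict local minimizers for fixed $n$. This order is optimal.

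**Keywords:** Generalized semi-infinite programming, bilevel programming, local minimizers, reduction, computational complexity.

**Mathematics Subject Classification:** 90C34, 90C26, 90C60, 52A35

## 1 Introduction

The first of our two problem classes is

$$\text{(GSIP):}\quad \min F(x)\quad\text{s.t.}\quad x\in M=\{x\in\mathbb R^n\mid G_l(x,y)\ge0\ \text{ for all } y\in Y_l(x),\ l=1,\dots,p\}.$$

It is called *linear* if $F$ and the $G_l$ are affine and the graphs of the $Y_l$ are polyhedra. Ordinary linear constraints on $x$ are a special case and are counted in $p$. The second class consists of the linear bilevel problems with $r$ followers,

$$\begin{aligned}\text{(LBL):}\quad&\min_{x,y}F(x,y)\quad\text{s.t.}\quad G(x,y)\ge0\ \text{ and, for } l=1,\dots,r,\ y_l \text{ solves}\\ &Q_l(x):\ \min d_l^Ty_l\quad\text{s.t.}\quad y_l\in Y_l(x)=\{y_l\mid A_lx+B_ly_l+E_lz_l\ge c_l\text{ for some }z_l\}.\end{aligned}$$

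Here $x\in\mathbb R^n$, $y=(y_1,\dots,y_r)\in\mathbb R^m$, and $F$ and $G=(G_1,\dots,G_p)$ are affine. This is the model of Stein and Still [14], except that we list separately the *private* variables $z_l$, which occur only in a follower's constraints.

In [14] a GSIP is written as a bilevel problem whose followers minimize the upper level constraint functions. For linear problems satisfying a Slater condition, this coincidence is shown to make the lower level generically nondegenerate at solutions, which fails for general bilevel problems. The nonlinear version was conjectured there and proved, in a symmetric form, by Günzel, Jongen and Stein [3]. For the local structure of bilevel problems see also [8].

These results leave two questions open. Does the coincidence make GSIP simpler *globally*? And which other relations between leader and followers have the same effect?

If $n$ may grow, both classes are NP-hard; see [5], and [12] for the related robust problems. Bilevel linear programs with one follower become polynomial when the number of lower level variables is fixed [2]. Fixing $n$ does not help in general: Sugishita and Carvalho [15] proved NP-completeness already for $n=1$.

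We answer both questions for linear problems with $n\ge2$, under the assumptions A1–A3 of Section 2. Theorem 1 classifies every choice of upper level data and follower objectives. The good cases are exactly the following:

- convex problems;
- GSIP;
- problems in which the leader sees only one nonnegative combination of the followers' optimal values. These reduce to GSIP with one more variable.

Every other choice is hard, even when it is kept fixed and only the followers' constraints vary.

The positive part rests on two theorems on GSIP that need no constraint qualification and allow the feasible set to be non-closed. Theorem 2 bounds the number of strict local minimizers when the objective is concave and the lower levels are jointly convex. Theorem 3 is a global counterpart of the reduction approach. For fixed $n$, it replaces a bounded feasible set of a linear GSIP by a homotopy equivalent polyhedron with a number of cells bounded independently of the lower level.

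Several ingredients are known. Ueing [16] found that local minimizers of reverse convex programs are maximizers of convex subproblems; see also [7]. Theorem 2(b) is a version of his argument. Components of the complement of a union of convex sets were counted by Kovalev [10]. Lawrence and Morris [11] bounded finite complements by a topological argument for open sets and obtained much weaker estimates without openness; see also Keller and Perles [9]. We know of no earlier bound of order $p^n$ for arbitrary convex sets, which is Theorem 2(a). The use of a follower with rapidly decreasing weights to extract digits appears in [15].

Section 2 states the dichotomy. Sections 3 and 4 treat GSIP, and Section 5 proves the dichotomy.

## 2 Relations between the upper and the lower level

Linear data are rational, and size means binary encoding length. We call $(F,G,d_1,\dots,d_r)$ the *frame* of (LBL). A choice of the systems defining $Y_1,\dots,Y_r$ is a *completion* of the frame. We use three assumptions.

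**A1** All $d_l$ are nonzero, and the rows of $G$ that do not contain $y$ define a bounded set $X\subset\mathbb R^n$.

**A2** The polyhedron $\{(x,y)\mid G(x,y)\ge0\}$ has interior points.

**A3** The sets $Y_l(x)$ are nonempty and bounded for all $x\in X$.

The sublevel sets are

$$\begin{aligned}M^\alpha&=\{x\in M\mid F(x)\le\alpha\}&&\text{for (GSIP)},\\ M^\alpha&=\{x\mid (x,y)\text{ is feasible and }F(x,y)\le\alpha\text{ for some }y\}&&\text{for (LBL)}.\end{aligned}$$

A *basin* is a bounded connected component of some $M^\alpha$. Let $\nu$ be the supremum of the number of pairwise disjoint basins. A strict local minimizer $x$ is an isolated point of a sublevel set, so there are at most $\nu$ of them. We write $\beta_i$ for the $i$-th Betti number.

The *$y$-part* of an affine function of $(x,y)$ is its gradient with respect to $y$. A frame determines two cones in $\mathbb R^m$,

$$\mathcal D=\{(\mu_1d_1,\dots,\mu_rd_r)\mid\mu\ge0\},\qquad \mathcal K=\operatorname{cone}\{\nabla_yG_1,\dots,\nabla_yG_p,-\nabla_yF\}.$$

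The followers work against a constraint whose $y$-part lies in $\mathcal D$, and in favor of one whose $y$-part lies in $-\mathcal D$. We call the frame *tame* if

$$\mathcal K\subset\mathcal D\cup(-\mathcal D).\tag{1}$$

**Lemma 1** *Under A1, a frame is tame if and only if one of the following holds:*

*(i) $\mathcal K\subset\mathcal D$;*

*(ii) $\mathcal K\subset-\mathcal D$;*

*(iii) $\mathcal K=\mathbb Rb$ for some nonzero $b\in\mathcal D$.*

PROOF. Each case implies (1). Conversely, assume (1), and let $b\in\mathcal K\cap\mathcal D$ and $b'\in\mathcal K\cap(-\mathcal D)$ be nonzero. The segment $[b,b']$ is covered by the closed sets $\mathcal D$ and $-\mathcal D$, which meet only in $0$. So it passes through $0$. As this holds for every such pair, we are in case (iii). If there is no such pair, (i) or (ii) holds. □

**Example 1.** The bilevel form of a linear GSIP has $d_l=\nabla_{y_l}G_l$ and $\nabla_yF=0$, so $\mathcal K=\mathcal D$. A frame with one follower is tame exactly when $F$ and $G$ depend on $y$ only through $d_1^Ty$. With two followers, the single constraint $d_1^Ty_1\ge d_2^Ty_2$ destroys tameness.

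**Theorem 1** *Let $n\ge2$, let the frame satisfy A1 and A2, and consider completions satisfying A3.*

*(a) If the frame is tame, then for every completion and all $\alpha$ and $i$,*

$$\nu\le\binom{p+1}{n+1}+1,\qquad \beta_i(M^\alpha)\le\binom{p+1}{n+1-i}.$$

*For fixed $n$, with frame and completion as input, one can in polynomial time*

- *solve (LBL) globally or find that it is infeasible;*
- *compute a simplicial complex homotopy equivalent to $M^\alpha$, for given rational $\alpha$;*
- *decide whether two given rational points of $M^\alpha$ lie in the same component.*

*(b) If the frame is not tame, there is a rational $\alpha$ such that, with the frame and $\alpha$ fixed,*

- *for every $k$, some completion of size polynomial in $k$ has at least $2^k$ strict local minimizers;*
- *deciding whether $M^\alpha\neq\emptyset$ is NP-hard, and counting the components of $M^\alpha$ is #P-hard;*
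- *for $n\ge4$, deciding whether two given points of $M^\alpha$ lie in the same component is PSPACE-hard.*

In a tame frame, $F$ and $G$ are constant on the set of optimal responses to $x$. In the completions used for (b), the responses are unique. The theorem therefore holds for the pessimistic version of (LBL) as well.

Private variables are needed only for the size and complexity statements in (b). Projecting them out shows that, without them too, $\nu$ is bounded over all completions if and only if (1) holds.

## 3 The number of basins of a GSIP

The feasible set of (GSIP) is

$$M=\mathbb R^n\setminus(C_1\cup\dots\cup C_p),\qquad C_l=\{x\mid G_l(x,y)<0\text{ for some }y\in Y_l(x)\}.\tag{2}$$

If $G_l$ is jointly convex, or just quasiconvex, and $Y_l$ has a convex graph, then $C_l$ is convex. It need be neither open nor closed.

A set $C$ is *evenly convex* if for each $z\notin C$ there is an affine function $h$ with $h<0$ on $C$ and $h(z)\ge0$. Open convex sets have this property. So do the sets $C_l$ of a linear GSIP, since Fourier–Motzkin elimination describes them by finitely many weak and strict linear inequalities.

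**Theorem 2** *Let $F:\mathbb R^n\to\mathbb R$ be concave, and let $M$ be the complement of a union of convex sets $C_1,\dots,C_p$.*

*(a) We have $\displaystyle\nu\le\sum_{i=0}^n\binom pi(2n)^i$.*

*(b) If all $C_l$ are evenly convex, in particular for every linear GSIP, then $\nu\le\binom pn$.*

PROOF. Write $x\prec w$ if $(F(x),x)$ is lexicographically smaller than $(F(w),w)$. Every nonempty compact set has a $\prec$-least element. By concavity, the sets $\{w\mid w\succ x\}$ and $\{w\mid w\succeq x\}$ are convex. Hence

$$w\succ x\quad\Longrightarrow\quad x_t:=x-t(w-x)\prec x\quad\text{for all }t>0.\tag{3}$$

Suppose $x$ is the greatest element of an intersection of finitely many convex sets. Apply Helly's theorem to these sets and $\{w\mid w\succ x\}$. It shows that $x$ is the greatest element of the intersection of at most $n$ of them.

Now take finitely many pairwise disjoint basins $B_k$ and points $z_k\in B_k$.

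(b) For each $l$ and $k$ choose an affine function that is negative on $C_l$ and nonnegative at $z_k$. Let $g_l$ be the maximum of these functions over $k$. The closed set $M'=\{x\mid g_l(x)\ge0\text{ for all }l\}$ lies in $M$ and contains all $z_k$. A component is relatively closed in its sublevel set, so $B_k\cap M'$ is compact. Let $x$ be its least element, and put $T=\{l\mid g_l(x)=0\}$.

Suppose $w\succ x$ satisfies $g_l(w)\le0$ for all $l\in T$. By convexity, $x_t\in M'$ for small $t>0$. By (3) and connectedness, $x_t\in B_k$, contrary to the choice of $x$. Thus $x$ is the greatest element of $\bigcap_{l\in T}\{g_l\le0\}$.

Moreover $|T|\ge n$. Otherwise choose, for each $l\in T$, an affine piece of $g_l$ that vanishes at $x$. These pieces all vanish on some line through $x$, and near $x$ this line lies in $M'$. One of its two open rays consists of points $\prec x$, which gives the same contradiction.

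So $x$ is the greatest element of $\bigcap_{l\in T'}\{g_l\le0\}$ for some $T'$ with exactly $n$ elements. Different basins give different points $x$, hence different sets $T'$.

(a) The set $M'$ used above need not exist, and $F$ need not attain its infimum on a basin. We replace ordinary separation by lexicographic separation [4].

If $z\notin C_l$, there is an affine map $h=(h_0,\dots,h_n)$ with

$$h<_{\rm lex}0\ \text{ on }C_l,\qquad h_0(z)=\dots=h_{n-1}(z)=0,\qquad h_n\equiv1.$$

Indeed, separate $z$ weakly from $C_l$ by a hyperplane $h_0=0$ through $z$, and repeat inside this hyperplane until only $z$ is left. Let $H_l$ contain one such map for each $z_k$, and put

$$g_l(x)=\operatorname*{lexmax}_{h\in H_l}h(x),\qquad M'=\{x\mid g_l(x)>_{\rm lex}0\text{ for all }l\}.$$

Again $z_k\in M'\subset M$. For $x\in M'$, let $j_l(x)\in\{0,\dots,n\}$ be the position of the first nonzero entry of $g_l(x)$, and let $a_l(x)>0$ be that entry.

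*Choice of a point in each basin.* Let $z_k'$ minimize $\sum_lj_l$ over $B_k\cap M'$. Fix $\eta\in(0,1)$ smaller than all the numbers $a_l(z_k')$. Let $N_k$ be the set of all $x$ such that, for every $l$, some $h\in H_l$ satisfies

$$h_0(x)=\dots=h_{j-1}(x)=0,\quad h_j(x)\ge\eta,\qquad\text{where }j=j_l(z_k').$$

This set is closed, lies in $M'$ and contains $z_k'$. So $B_k\cap N_k$ is compact and has a least element $x$. On $N_k$ we have $j_l\le j_l(z_k')$ for all $l$. The choice of $z_k'$ therefore gives $j_l(x)=j_l(z_k')$, and hence $a_l(x)\ge\eta$.

*Identification of this point.* The following convex sets do not depend on $k$:

$$\begin{aligned}K_{l,j}&=\{w\mid (h_0,\dots,h_{j-1})(w)\le_{\rm lex}0\text{ for all }h\in H_l\},&&0\le j\le n,\\ L_{l,j}&=\{w\mid (h_0,\dots,h_{j})(w)\le_{\rm lex}(0,\dots,0,\eta)\text{ for all }h\in H_l\},&&0\le j<n.\end{aligned}$$

Here $K_{l,0}=\mathbb R^n$. With $j=j_l(x)$, put $S_l=L_{l,j}$ if $a_l(x)=\eta$, which forces $j<n$. Otherwise put $S_l=K_{l,j}$. Then $x\in S_l\subset K_{l,j}$. We claim that $x$ is the greatest element of $\bigcap_lS_l$.

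Suppose $w\succ x$ lies in this intersection. Fix $l$, put $j=j_l(x)$, and take $h\in H_l$ with $h(x)=g_l(x)$. The first $j$ entries of $h(x_t)$ form the vector $-t(h_0,\dots,h_{j-1})(w)\ge_{\rm lex}0$. There are two possibilities.

- This vector is nonzero. Then $h(x_t)>_{\rm lex}0$, with first nonzero entry before position $j$.
- This vector is zero. Then $h_j(x_t)=a_l(x)+t\,(a_l(x)-h_j(w))\ge\eta$ for small $t$, because either $a_l(x)>\eta$ or $h_j(w)\le\eta=a_l(x)$.

So for small $t>0$ we have $x_t\in M'$ and $j_l(x_t)\le j_l(x)$ for all $l$. By (3), $x_t\in B_k$. The choice of $z_k'$ now excludes the first possibility for every $l$. Hence $x_t\in B_k\cap N_k$ and $x_t\prec x$, a contradiction.

Thus $x$ is the greatest element of an intersection of at most $n$ of the $S_l$. Apart from $\mathbb R^n$ there are $2n$ choices for each $S_l$, and the bound follows. □

**Example 2.** Take $p\ge n$ hyperplanes $a_l^Tx=\gamma_l$ in general position and a generic linear $F$. Put $Y_l(x)=\{y\in\mathbb R\mid y\ge|a_l^Tx-\gamma_l|\}$ and $G_l=y-\varepsilon$, with small $\varepsilon>0$. The sets $C_l$ are thin slabs. Any $n$ of them meet in a parallelepiped whose $F$-highest vertex is a strict local minimizer on $M$. So (b) is sharp, and the order $p^n$ in (a) is optimal for fixed $n$.

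The bound (b) fails for general convex sets. In every dimension, the two sets $\{x<_{\rm lex}0\}$ and $\{x>_{\rm lex}0\}$ leave a single point uncovered.

## 4 Global reduction for linear GSIP

Fix cubes $W=[-\rho,\rho]^n$ and $\Omega=(-\rho-1,\rho+1)^n$. The *bordered family* of open convex sets $O_1,\dots,O_p$ consists of the sets $O_l\cap\Omega$ and the $2n$ sets $\Omega\cap\{\pm x_i>\rho\}$. The *nerve* of a family is the collection of index sets whose members have a common point. By Helly's theorem, the nerve of a bordered family is determined by the index sets of size at most $n+1$.

**Lemma 2** *Let $O_l'\subset O_l$ be open convex sets whose bordered families have the same nerve. Then the inclusion $W\setminus\bigcup O_l\subset W\setminus\bigcup O_l'$ is a homotopy equivalence.*

PROOF. The complement of the union of a bordered family is the disjoint union of the closed sets $W\setminus\bigcup O_l$ and $\mathbb R^n\setminus\Omega$. So it suffices to compare the complements in $\mathbb R^n$ of two families of bounded open convex sets $O_l'\subset O_l$ with the same nerve. We discard empty sets.

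For each $T$ in the nerve choose $w_T\in\bigcap_{l\in T}O_l'$. Choose compact convex sets $P_l\subset O_l'$ with $w_T\in\operatorname{int}P_l$ whenever $l\in T$. We show that $\mathbb R^n\setminus\bigcup O_l$ is a deformation retract of $N=\mathbb R^n\setminus\bigcup\operatorname{int}P_l$. The same proof applies to the $O_l'$, and the lemma follows.

With $\sigma$ denoting support functions, put

$$\psi_l(x)=\max_{\|u\|=1}\frac{u^Tx-\sigma_{P_l}(u)}{\sigma_{O_l}(u)-\sigma_{P_l}(u)},\qquad\psi=\min_l\psi_l.$$

Each $\psi_l$ is convex and Lipschitz, with $\{\psi_l<0\}=\operatorname{int}P_l$ and $\{\psi_l<1\}=O_l$. Thus $N=\{\psi\ge0\}$, and $U=\bigcup O_l$ equals $\{\psi<1\}$. Choose $\kappa>0$ with $\psi_l(w_T)\le-\kappa$ whenever $l\in T$.

For $x\in U$, the set $T(x)=\{l\mid\psi_l(x)=\psi(x)\}$ belongs to the nerve, and $T(x')\subset T(x)$ for $x'$ near $x$. A partition of unity therefore gives a smooth map $w:U\to\mathbb R^n$ such that $w(x)$ is a convex combination of points $w_T$ with $T\supset T(x)$.

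Consider the equation $\dot x=x-w(x)$ on $U$. For $l\in T(x)$, convexity gives

$$\psi_l'(x;x-w(x))\ge\psi_l(x)-\psi_l(w(x))\ge\psi(x)+\kappa.$$

So $\psi$ increases at rate at least $\kappa$ along a trajectory starting at $x\in N\cap U$. The speed is bounded. Hence the trajectory converges in finite time to a point with $\psi=1$, and its length is at most a constant times $1-\psi(x)$.

For $s\in[0,1]$, let $\Phi(x,s)$ be the point of this trajectory with $\psi=(1-s)\psi(x)+s$. Put $\Phi(x,s)=x$ for $x\notin U$. For $x\in N\cap U$ and $s<1$, continuity of $\Phi$ follows from continuous dependence on initial values and strict monotonicity of $\psi$. At all other points it follows from the length estimate. Thus $\Phi$ is the required deformation retraction. □

For a linear GSIP the sets $C_l$ in (2) need not be open. We enlarge them by a penalty parameter $R>0$:

$$C_l^R=\{x\mid \max\{G_l(x',y),-1\}+R\|x-x'\|_\infty<0\text{ for some }x'\text{ and }y\in Y_l(x')\}.$$

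These sets are open and convex, contain $C_l$, and decrease as $R$ grows. Put $M_R=\mathbb R^n\setminus\bigcup C_l^R\subset M$.

**Lemma 3** *Let the feasible set $M$ of a linear GSIP lie in $W$, and let $S\subset M$ be finite. For all large $R$, the set $M_R$ contains $S$ and the inclusion $M_R\subset M$ is a homotopy equivalence. For rational data and rational $S$, such an $R$ can be computed in polynomial time.*

PROOF. We first show that every polytope $P\subset M$ lies in some $M_R$. For $s\ge0$ let

$$\theta(s)=\inf\{\max\{G_l(x',y),-1\}\mid y\in Y_l(x'),\ \operatorname{dist}_\infty(x',P)\le s\}.$$

This is a polyhedral convex function with values in $[-1,\infty]$ and $\theta(0)\ge0$. Either it is finite with finite slope at $0$, or it is infinite near $0$. In both cases $\theta(s)+Rs\ge0$ for all $s$ when $R$ is large. This means $P\cap C_l^R=\emptyset$.

Next consider the statements "$T$ belongs to the nerve of the bordered family of the $C_l^R$" and "$a\in C_l^R$", for $a\in S$. Each asserts the solvability of a system of weak and strict linear inequalities with coefficients affine in $R$. By Motzkin's transposition theorem and Cramer's rule, solvability depends only on the signs of the minors of the augmented matrix.

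These minors are polynomials in $R$, so their signs are constant for $R\ge R_0$. For rational data their degrees and coefficient sizes are polynomially bounded, and Cauchy's root bound gives an explicit $R_0$ of polynomial size. For $R'\ge R\ge R_0$ we conclude that $S\subset M_R$ and, by Lemma 2, that $M_R\subset M_{R'}$ is a homotopy equivalence.

Finally, triangulate $W$ so that $M$ is a union of open simplices and $M_R$ is a subcomplex. Let $P$ be the subcomplex of the barycentric subdivision spanned by the barycenters lying in $M$. It contains $M_R$. Shrinking the other barycentric coordinates to zero shows that $P$ is a deformation retract of $M$. By the first paragraph,

$$M_R\subset P\subset M_{R'}\subset M$$

for some $R'\ge R$. Both $M_R\subset M_{R'}$ and $P\subset M$ are homotopy equivalences. So the middle inclusion has a left and a right homotopy inverse, and all three inclusions are homotopy equivalences. □

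**Theorem 3** *Let $M$ be the feasible set of a linear GSIP with $p$ constraints, contained in a given cube $W$.*

*(a) We have $\beta_i(M)\le\binom{p-1}{n-i}$ for $i<n$, and $\beta_i(M)=0$ for $i\ge n$.*

*(b) For fixed $n$ one can compute in polynomial time a simplicial complex homotopy equivalent to $M$, whose number of simplices is bounded in terms of $n$ and $p$ alone. One can also decide in polynomial time whether two given rational points of $M$ lie in the same component.*

PROOF. By Lemma 3 we may replace $M$ by the compact polyhedron $M_R$.

(a) This is now the classical nerve argument, and it does not need rational data. By Alexander duality and the nerve theorem [6], $H^i(M_R)$ is isomorphic to the reduced homology in degree $n-1-i$ of the nerve of the $C_l^R$. The reduced $k$-cycles of a complex on $p$ vertices form a space of dimension at most $\binom{p-1}{k+1}$.

(b) For each set $T$ of at most $n+1$ members of the bordered family, look for a cube $\Delta_T$ with positive side length inside their intersection. Requiring its $2^n$ vertices to lie in these members gives a system of weak and strict linear inequalities of polynomial size. Since the members are open, the system is solvable exactly when they intersect.

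Let $O_l'$ be the interior of the convex hull of the cubes $\Delta_T$ with $l\in T$. Then $O_l'\subset C_l^R$, and the bordered families have the same nerve. By Lemma 2, the inclusion $M_R\subset W\setminus\bigcup O_l'$ is a homotopy equivalence.

The polytopes $\operatorname{cl}O_l'$ have $O(p^n)$ vertices each. For fixed $n$, the arrangement of their facet hyperplanes yields a triangulation of $W\setminus\bigcup O_l'$ in polynomial time. Two given points are included in the set $S$ of Lemma 3 and then located in this triangulation. □

## 5 Linear bilevel problems

### Tame frames

PROOF OF THEOREM 1(a). We do not use A2. Let $v_l$ be the optimal value function of $Q_l$, and put $Y(x)=\prod_lY_l(x)$. By A3 and linear programming duality, $v_l$ agrees on $X$ with a finite convex function on $\mathbb R^n$. We use this extension when applying Theorem 2. We go through the cases of Lemma 1.

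(i) Insert optimal responses into $G$ and $F$. Each $G_j$ becomes a convex function of $x$, and $F$ becomes concave. Theorem 2(b) gives $\nu\le\binom pn$. Optimal responses minimize each $G_j$ and $-F$ over $Y(x)$, so

$$M^\alpha=\{x\in X\mid G(x,y)\ge0\text{ and }F(x,y)\le\alpha\text{ for all }y\in Y(x)\}.$$

This is the feasible set of a linear GSIP with $p+1$ constraints, the rows defining $X$ being ordinary constraints. Theorem 3 applies.

(ii) Now optimal responses maximize each $G_j$ and $-F$ over $Y(x)$. So $M^\alpha$ is the projection of the polyhedron

$$\{(x,y)\mid y\in Y(x),\ G(x,y)\ge0,\ F(x,y)\le\alpha\}.\tag{4}$$

It is convex, $\nu\le1$, and emptiness is decided by linear programming. The stated bounds hold since $p\ge n+1$ whenever $X$ is nonempty and bounded.

(iii) Write $b=(\mu_1d_1,\dots,\mu_rd_r)$ and $v=\sum\mu_lv_l$. The functions $F$ and $G$ depend only on $x$ and $t=b^Ty$. The inequalities $G\ge0$, $F\le\alpha$ define a polyhedron $P^\alpha\subset X\times\mathbb R$. It is bounded, because $t$ occurs with both signs. The set $M^\alpha$ is homeomorphic to the first of the sets

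$$\Gamma^\alpha=\{(x,t)\in P^\alpha\mid v(x)=t\},\qquad N^\alpha=\{(x,t)\in P^\alpha\mid v(x)\ge t\}.$$

The second is a sublevel set of a linear GSIP with $n+1$ variables and $p+1$ constraints. Linear programming decides whether $P^\alpha$ contains a point $w$ with $v(x)<t$.

If it does not, then $\Gamma^\alpha=\{(x,t)\in P^\alpha\mid v(x)\le t\}$ is convex and is treated as in (ii). These sets are nested, so they contribute at most one member to a family of disjoint basins.

If it does, the convex function $v(x)-t$ has exactly one zero on each segment from $w$ to a point of $N^\alpha$. By uniqueness and compactness, this zero depends continuously on the endpoint. So $\Gamma^\alpha$ is a deformation retract of $N^\alpha$, and Theorem 3 applies to $N^\alpha$ with $p+2$ constraints. (A related alternative is used for the inverse optimal value problem in [1].)

At levels of this second kind, each component of $N^\alpha$ contains exactly one component of $\Gamma^\alpha$. Two basins that meet are nested. Hence disjoint basins of the sets $\Gamma^\alpha$ lie in disjoint basins of the sets $N^\alpha$. By Theorem 2(b) there are at most $\binom{p+1}{n+1}$ of these.

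It remains to solve (LBL). Its feasible set, with the private variables included, is a union of faces of a rational polyhedron [14, Theorem 1(a)]. So the optimal value and the lexicographically least optimal $x$ have polynomial size [13]. They are found by bisection and continued fractions, using the emptiness test for $M^\alpha$. The constraints on $x$ added during this search do not change $\mathcal K$. □

### Frames that are not tame

A *circuit* with input $x$ is a sequence

$$z_i(x)=\max\{0,\ell_i(x,z_1(x),\dots,z_{i-1}(x))\},\qquad i=1,\dots,q,$$

with rational affine functions $\ell_i$. Its output is $\pi=z_q\ge0$. Circuits can form minima, maxima and absolute values.

**Lemma 4** *Given a circuit and a rational cube, one can compute in polynomial time a vector $\lambda>0$ and a linear system in $(x,z)$ with the following property. For $x$ in the cube, its solution set $Z(x)$ is bounded, contains $z(x)$, and*

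$$\lambda^T(z-z(x))\ge\|z-z(x)\|_1\qquad\text{for all }z\in Z(x).$$

PROOF. Let $Z(x)=\{z\in[0,\rho]^q\mid z_i\ge\ell_i(x,z)\text{ for all }i\}$, where $\rho$ is a bound of polynomial size for all $z_i(x)$ on the cube. Let $\Lambda\ge1$ bound the absolute values of the coefficients of the $\ell_i$.

For $z\in Z(x)$, the differences $\delta_i=z_i-z_i(x)$ satisfy $\delta_i\ge-\Lambda\sum_{j<i}|\delta_j|$. Hence

$$\delta_i\ge|\delta_i|-2\Lambda\sum_{j<i}|\delta_j|.$$

Multiply by $\lambda_i=(2\Lambda+1)^{q-i}$ and add, using $\lambda_j-2\Lambda\sum_{i>j}\lambda_i=1$. □

Fix a frame that satisfies A1 and A2 and is not tame. Choose a rational $\alpha$ such that $\Pi=\{G\ge0,\ F\le\alpha\}$ has interior points. We call the members of an irredundant subsystem defining $\Pi$ its *facet rows*. By Farkas' lemma their $y$-parts still generate $\mathcal K$. Put

$$\mathcal E=\{e\in\mathbb R^m\mid d_l^Te_l>0\text{ for all }l\}.$$

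**Lemma 5** *There are a rational point $(\bar x,\bar y)\in\Pi$ and a rational $e\in\mathcal E$ for which one of the following holds, after positive scaling of the rows.*

*(I) Exactly one facet row $g$ vanishes at $(\bar x,\bar y)$. Its $y$-part $b$ satisfies $b\ne0$ and $b^Te=0$.*

*(II) Exactly two facet rows $g,g'$ vanish there. Their $y$-parts $b,b'$ are linearly independent, with $b^Te=1$ and $b'^Te=-1$.*

PROOF. Suppose some facet row has a $y$-part $b\notin\mathcal D\cup(-\mathcal D)$. By Farkas' lemma, $b^Te$ takes both signs on the open convex cone $\mathcal E$, so it vanishes at a rational $e\in\mathcal E$. A rational relative interior point of the facet gives (I).

Otherwise fix any rational $e\in\mathcal E$. Scale the facet rows that contain $y$ so that $b^Te=\pm1$. Both signs occur, since the frame is not tame. Let $g^+$ and $g^-$ be the minima of the rows of each sign. The piecewise affine function $\omega=g^++g^-$ is constant in the direction $(0,e)$.

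Choose $y^\circ$ and an open ball $U$ with $U\times\{y^\circ\}\subset\operatorname{int}\Pi$. Then $\omega>0$ on $U\times\{y^\circ\}$. Since the frame is not tame, some two rows of opposite signs have $b+b'\ne0$. So $\omega$ also takes negative values on $U\times\mathbb R^m$. Its zero set separates $U\times\mathbb R^m$ and therefore has dimension at least $n+m-1$.

Each line with direction $(0,e)$ in this zero set contains exactly one point with $g^+=g^-=0$. These points lie in $\Pi$, each on at least two facets, and they form a set of dimension at least $n+m-2$. So one of them, which may be taken rational, lies in the relative interior of a face of codimension two. Such a face lies in exactly two facets. Call the point $(\bar x,\bar y)$ and the two rows $g,g'$.

If their $y$-parts were dependent, then $b'=-b$, and $g+g'$ would not depend on $y$. But it vanishes at $(\bar x,\bar y)$ and is positive at $(\bar x,y^\circ)$. Thus (II) holds. □

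**Theorem 4** *Let $n\ge2$, and let the frame and $\alpha$ be as above. Given a circuit $\pi$ on $\mathbb R^{n-1}$ whose zero set $\Sigma$ lies in $[0,1]^{n-1}$, one can construct in polynomial time a completion that satisfies A3, has unique responses on $X$, and has $M^\alpha$ homeomorphic to $\Sigma$. The homeomorphism and its inverse can be evaluated at rational points in polynomial time.*

PROOF. Translate so that $\bar x=0$, and write $x=(x',x_n)$. Choose a rational affine map $s$ with $s(0)=\bar y$ and a rational vector $u$ such that

$$\begin{aligned}&\text{in case (I):}&&g(x,s(x))=0,&&&&b^Tu<0,\\ &\text{in case (II):}&&g(x,s(x))=-x_n,&&g'(x,s(x))=x_n,\quad&&b^Tu<0=b'^Tu.\end{aligned}$$

Scale $u$ so that $|d_l^Tu_l|<d_l^Te_l$ for all $l$. Fix a rational $\delta>0$ such that all other facet rows are positive whenever $\|x\|_\infty\le\delta$ and $\|y-s(x)\|_\infty\le\delta$. These choices depend only on the frame and $\alpha$.

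Put $\tilde\pi(x)=\pi(x'/\delta)+|x_n|$ in case (I) and $\tilde\pi(x)=\pi(x'/\delta)$ in case (II). Apply Lemma 4 to $\tilde\pi$ on a cube containing $X$ and $[-\delta,\delta]^n$, and put $V(x)=\lambda^Tz(x)\ge0$. Choose $\varepsilon>0$ of polynomial size such that $\varepsilon V\le\delta$ and $\varepsilon\|Ve+\tilde\pi u\|_\infty\le\delta$ on this cube. Define

$$Y_l(x)=\{s_l(x)+\varepsilon\,((\lambda^Tz)\,e_l+z_q\,u_l)\mid z\in Z(x)\}.$$

Then A3 holds. Up to a positive factor and a term depending on $x$ alone, follower $l$ minimizes $\lambda^Tz+\theta_lz_q$ with $|\theta_l|<1$. By Lemma 4 the unique minimizer is $z(x)$. So the joint response is

$$y(x)=s(x)+\varepsilon\,(V(x)e+\tilde\pi(x)u).$$

In case (I), $g(x,y(x))=\varepsilon\tilde\pi(x)\,b^Tu$. This is nonnegative exactly when $x'\in\delta\Sigma$ and $x_n=0$.

In case (II), $V$ and $\tilde\pi$ depend only on $x'$. The rows $g'$ and $g$ require

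$$\varepsilon V(x')\le x_n\le\varepsilon V(x')+\varepsilon\tilde\pi(x')\,b^Tu.\tag{5}$$

This holds exactly when $x'\in\delta\Sigma$ and $x_n=\varepsilon V(x')$.

In both cases these points also satisfy the other facet rows, by the choice of $\delta$ and $\varepsilon$. So $M^\alpha$ is the graph of a continuous, polynomial-time computable function on $\delta\Sigma$. □

PROOF OF THEOREM 1(b). Sums and minima of circuits give intersections and unions of zero sets, and rational boxes are zero sets. For real $\xi$ put $\xi_k=\xi$ and, for $i=k-1,\dots,0$,

$$\tau_i=\min\{1,\max\{0,\xi_{i+1}-2^i+1\}\},\qquad\xi_i=\xi_{i+1}-2^i\tau_i.$$

The function $\iota(\xi)=|\xi_0|+\sum_i\min\{\tau_i,1-\tau_i\}$ vanishes exactly on $I=\{0,\dots,2^k-1\}$. There the $\tau_i$ are the binary digits of $\xi$.

Extend a Boolean circuit $\chi$ to $[0,1]^k$ by using $\min$, $\max$ and $t\mapsto1-t$. Then $\iota(\xi)+1-\chi(\tau)$ is nonnegative and vanishes exactly at the numbers accepted by $\chi$. Scale by $2^{-k}$ and set the unused coordinates to zero. Theorem 4 gives a completion in which $M^\alpha$ consists of one isolated point for each accepted input. This proves NP-hardness and #P-hardness. The choice $\chi\equiv1$ gives $2^k$ strict local minimizers.

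Now let $n\ge4$, and let a Boolean circuit describe the edges of an undirected graph on $I$. Put $J=[0,2^k]$. Let $\Sigma\subset\mathbb R^3$ be the union of the following segments:

- $\{i\}\times J\times\{0\}$ and $J\times\{i\}\times\{1\}$, for $i\in I$;
- $\{i\}\times\{j\}\times[0,1]$, whenever $i=j$ or $ij$ is an edge.

This is the zero set of a circuit of polynomial size. The points $(i,i,0)$ and $(j,j,0)$ are connected in $\Sigma$ exactly when $i$ and $j$ are connected in the graph.

Connectivity in such graphs is PSPACE-hard. Indeed, a deterministic polynomial-space machine with a unique accepting halting configuration accepts exactly when that configuration is connected to the initial one in the undirected configuration graph. Scale $\Sigma$ and apply Theorem 4. □

### The role of empty lower levels

In the bilevel form of a GSIP, a point with empty index set becomes infeasible, whereas it is feasible for the GSIP [14, Lemma 1(b)]. This difference changes the classification.

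**Corollary 1** *Let $n\ge2$, let the frame satisfy A1 and A2, and admit all completions with bounded, possibly empty, sets $Y_l(x)$. If $\mathcal K\subset-\mathcal D$, then (LBL) reduces to a linear program. For every other frame the conclusions of Theorem 1(b) hold.*

PROOF. If $\mathcal K\subset-\mathcal D$, then $M^\alpha$ is still the projection of (4). Otherwise some facet row $g$ of $\Pi$ has a $y$-part $b\notin-\mathcal D$. If also $b\notin\mathcal D$, Theorem 1(b) applies.

So let $0\ne b\in\mathcal D$. Take a rational relative interior point $(\bar x,\bar y)$ of this facet and a rational $e\in\mathcal E$ with $b^Te=1$. Carry out the construction of case (II) without the row $g'$, and add the constraint $\varepsilon\lambda^Tz\le x_n$ for the first follower.

By Lemma 4, $Y_1(x)$ is nonempty exactly when $x_n\ge\varepsilon V(x')$, and the response is then unchanged. This supplies the left inequality in (5), and the remaining arguments apply as before. □

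Thus Theorem 3 covers every linear GSIP with bounded feasible set, while the bilevel formulation is NP-hard already for $n=2$ once index sets may be empty.
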